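# Sampling without Cost Shares: Nearly Tight Limits on Reducing Stochastic to Deterministic Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosted sampling, due to Gupta, Pál, Ravi and Sinha, turns an approximation algorithm for a sub-additive problem into one for its two-stage stochastic version, where prices rise by a factor $\sigma$ once the clients are known. It requires the algorithm to have strict cost shares. We determine, up to a logarithmic factor, what a black-box reduction can achieve without that requirement. For monotone sub-additive problems with $m$ elements we prove the following.

- Any $\alpha$-approximation algorithm, together with a feasibility test, gives an $O(\alpha\min\{\sigma,\sqrt{m\log m}\})$-approximation for the stochastic problem.
- Every black-box reduction making at most $\exp(\sqrt m/16)$ queries has ratio $\Omega(\min\{\sigma,\sqrt{m/\log m}\})$. This holds even with independent clients and a $(1+\varepsilon)$-approximate oracle for arbitrary costs, for any fixed $\varepsilon>0$.
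- Some problem is exactly solvable in polynomial time for all costs, yet for all fixed $\sigma$ and $\varepsilon$ its stochastic version is NP-hard to approximate within $(1-\varepsilon)\sigma$. Buying nothing in advance achieves $\sigma$.
- Some problem with prescribed costs has a $(2+\varepsilon)$-approximation for independent clients and integer $\sigma$, yet is NP-hard to approximate within $m^{\Omega(1)}$ for correlated clients.

The hard problems are constructed for this purpose. They are not classical network design problems.

**Keywords:** stochastic optimization, black-box reductions, cost sharing, hardness of approximation

## 1. INTRODUCTION

In a two-stage problem, a planner buys some elements while knowing only the distribution of the clients. The clients then appear, and the planner completes the solution at $\sigma$ times the original prices. Suppose we can already approximate the deterministic problem, in which the clients are known. Does that let us approximate the two-stage problem?

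Gupta, Pál, Ravi and Sinha [11] showed that it does under two conditions. The first is *sub-additivity*: the union of solutions for two client sets must serve both sets. The second is that the algorithm have *strict cost shares*. Their method, boosted sampling, draws $\lfloor\sigma\rfloor$ client sets and buys a solution for their union.

Sub-additivity holds for every covering problem, whereas cost shares have had to be found one problem at a time. STEINER FOREST illustrates the difficulty. At the time of [11], only *uni-strict* shares were known for it, and these handle only independent clients. Strict shares came about a decade later [9].

This leaves two general questions. Is there a reduction that needs only sub-additivity? And does an algorithm for independent clients always lead to one for correlated clients?

**Our Results.** We answer both questions.

**Informal Main Result 1.1** *Given only a constant-factor algorithm for a monotone sub-additive problem on $m$ elements, the best ratio that an efficient black-box reduction can guarantee for the stochastic problem is $\min\{\sigma,\sqrt m\}$, up to a factor $O(\sqrt{\log m})$ in either direction.*

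The upper bound (Section 3) adds one step to boosted sampling: it buys every element that is cheap compared with the sampled solution. The lower bound (Section 4) holds even for reductions that know the distribution, change the costs in their queries, and run for unlimited time.

An oracle lower bound leaves open that each particular problem has a good algorithm of its own. Section 5 rules this out unless P = NP. It gives a problem in P for which waiting until the second stage is essentially the best polynomial-time strategy. Section 6 separates independent clients from correlated ones, and hence uni-strict shares from strict ones. Figure 1.1 summarizes the results.

| Given for the deterministic problem | Achievable ratio | Lower bound |
|---|---|---|
| $(1+\varepsilon)$-approximate oracle, all costs | $O(\min\{\sigma,\sqrt{m\log m}\})$ | $\Omega(\min\{\sigma,\sqrt{m/\log m}\})$ with at most $e^{\sqrt m/16}$ queries |
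| Exact algorithm, all costs | $\sigma$ | $(1-\varepsilon)\sigma$ is NP-hard, for fixed $\sigma$ |
| Exact algorithm and $(1+\varepsilon)$-uni-strict shares, prescribed costs | $2+\varepsilon$ for independent clients and integer $\sigma$ [11] | $m^{\Omega(1)}$ is NP-hard for correlated clients |

Figure 1.1: ***Summary of results.*** *Each lower bound holds for some problem of the stated kind.*

The lower bounds share one idea. A *secret* solution nearly serves every client, so it is the right purchase in the first stage. But each group of clients also has *decoy* solutions, which serve that group alone. Unless the costs already point towards the secret, some decoy is no more expensive than it. The deterministic problem can therefore be solved without finding the secret, and its solutions are of no use to the next client.

These results concern the general framework. They give no new bound for any classical problem, and in particular they do not decide whether stochastic survivable network design [8] has a constant-factor approximation.

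**Related Work.** Strict cost shares originate in [10]; see [5, 9] for STEINER FOREST. The closest general result to [11] is that of Shmoys and Swamy [16]. For problems of set cover type, they convert an LP-based $\alpha$-approximation into a $(2\alpha+\varepsilon)$-approximation. Charikar, Chekuri and Pál [2] reduce a black-box distribution to an explicit list of scenarios, but the resulting problem is still stochastic.

Large gaps between deterministic and stochastic problems are known when prices change by different factors on different elements [3, 7, 15]. We know of no earlier unbounded gap for a monotone sub-additive problem with a single inflation factor.

We use three known techniques. Section 3 uses the Occam's razor argument of Blumer et al. [1]. Hiding a random set from an oracle is standard in lower bounds for submodular optimization [6, 17]. Encoding NP witnesses with list-decodable codes goes back to Kumar and Sivakumar [14], and Dobzinski and Vondrák [4] used it to turn oracle lower bounds into computational hardness. Section 5 follows their plan. The new ingredient is the system of decoys, which hides the secret from an algorithm that optimizes under arbitrary costs.

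## 2. MODEL AND NOTATION

An instance of a problem $\Pi$ has a set $X$ of $m$ elements with non-negative additive costs $c$, and a set $U$ of clients. Each $S\subseteq U$ has a family $\mathsf{Sols}(S)\subseteq 2^X$ of solutions. The problem $\mathsf{Det}(\Pi)$ asks for a cheapest solution for a given $S$. We write $\mathsf{opt}(S)$ for its cost.

**Definition 2.1** *A problem is* monotone sub-additive *if each client $j$ has a non-empty family $\mathsf{Sols}(j)$ that is closed under taking supersets, and $\mathsf{Sols}(S)=\bigcap_{j\in S}\mathsf{Sols}(j)$.*

This is sub-additivity as in [11], plus the requirement that neither adding elements nor removing clients destroys feasibility. All problems in this paper are monotone sub-additive. If $F\in\mathsf{Sols}(S)$, we say that $F$ *serves* $S$.

In $\mathsf{Stoc}(\Pi)$ we are also given $\sigma\ge1$ and sampling access to a distribution $\pi$ on client sets. Define
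$$\mathsf{aug}(F,S)=\min\{c(F'):F\cup F'\in\mathsf{Sols}(S)\},\qquad \mathsf{val}(F)=c(F)+\sigma\,\mathbf E_{S\sim\pi}[\mathsf{aug}(F,S)].$$
Let $F^*$ minimize $\mathsf{val}$, and write $Z^*=\mathsf{val}(F^*)=Z_0+Z_r$, where $Z_0=c(F^*)$. An algorithm whose first stage is $F_0$ pays at least $\mathsf{val}(F_0)$ in expectation. The special case in which clients appear independently is called $\mathsf{Ind}(\Pi)$.

Completing $F^*$ separately for each scenario gives
$$\mathsf{opt}(S)\le Z_0+\mathsf{aug}(F^*,S)\qquad\text{and}\qquad \mathbf E[\mathsf{opt}(D)]\le Z^*, \tag{2.1}$$
where $D$ is the union of $\lfloor\sigma\rfloor$ samples. By the first inequality, buying nothing and then running an $\alpha$-approximation costs at most $\alpha\sigma Z^*$. We call this strategy *waiting*.

### 2.1 Cost sharing functions

**Definition 2.2** ([11]) *Let $\mathcal A$ be an algorithm for $\mathsf{Det}(\Pi)$. Consider shares $\xi(S,j)\ge0$, for $j\in S$, with $\sum_{j\in S}\xi(S,j)\le\mathsf{opt}(S)$. They are $\beta$-strict if, for all disjoint $S$ and $T$, one can extend $\mathcal A(S)$ in polynomial time to serve $S\cup T$, at cost at most $\beta\sum_{j\in T}\xi(S\cup T,j)$. They are $\beta$-uni-strict if this holds whenever $|T|=1$.*

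**Theorem 2.3** ([11, Theorems 3.1 and 6.2]) *Let $\mathcal A$ be a polynomial-time $\alpha$-approximation for $\mathsf{Det}(\Pi)$, and let $\sigma$ be an integer. If $\mathcal A$ has $\beta$-strict shares, then $\mathsf{Stoc}(\Pi)$ has a randomized $(\alpha+\beta)$-approximation, with running time polynomial in the input size and $\sigma$. If $\mathcal A$ has $\beta$-uni-strict shares, the same holds for $\mathsf{Ind}(\Pi)$.*

## 3. APPROXIMATION WITHOUT COST SHARING

### 3.1 Algorithm: Sample-and-Pad

A solution with many elements can be tailored to the sample and serve nobody else. But only a few of its elements can be expensive. If we buy all the cheap elements of $X$, little freedom remains for such tailoring.

Let $L=\ln(m+1)$ and $h=\lceil\sqrt{m/(2L)}\,\rceil$.

**Algorithm Sample-and-Pad($\Pi$)**

1. Let $D$ be the union of $\lfloor\sigma\rfloor$ independent samples from $\pi$, and let $F=\mathcal A(D)$.
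2. In the first stage, buy $F_0=F\cup\{e: c_e\le c(F)/h\}$.
3. In the second stage, if $F_0$ does not serve the realized set $S$, buy $\mathcal A(S)$.

**Theorem 3.1** *Let $\Pi$ be monotone sub-additive, with a feasibility test and an $\alpha$-approximation $\mathcal A$. Then Sample-and-Pad has expected cost at most*
$$\alpha\big(3+2L+2\sqrt{2mL}\big)Z^*=O(\alpha\sqrt{m\log m})\,Z^*.$$
*Choosing between this algorithm and waiting gives the ratio $O(\alpha\min\{\sigma,\sqrt{m\log m}\})$.*

PROOF. **First stage:** We have $c(F_0)\le(1+m/h)\,c(F)$. By (2.1), the expectation of this is at most $\alpha(1+m/h)Z^*$.

**Second stage:** Fewer than $h$ elements of $F$ cost more than $c(F)/h$. Hence $F_0$ consists of a set $\{e:c_e\le\theta\}$ and at most $h-1$ other elements. There are at most $(m+1)^h$ sets of this form.

Let $\mu(F')$ be the probability that $F'$ fails to serve a set drawn from $\pi$. A fixed $F'$ with $\mu(F')>u$ serves all the samples with probability at most $e^{-\lfloor\sigma\rfloor u}$. Since $F_0$ serves all of them, a union bound gives
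$$\mathbf E[\mu(F_0)]\le\int_0^\infty\min\{1,e^{hL-\lfloor\sigma\rfloor u}\}\,du=\frac{hL+1}{\lfloor\sigma\rfloor}\le\frac{2(hL+1)}{\sigma}.$$
By (2.1), the expected second-stage cost is at most
$$\alpha\sigma\big(Z_0\,\mathbf E[\mu(F_0)]+\mathbf E[\mathsf{aug}(F^*,S)]\big)\le\alpha(2hL+2)Z^*.$$
The total is at most $\alpha(3+m/h+2hL)Z^*$. Substituting $h$ proves the theorem. ■

## 4. A LOWER BOUND FOR BLACK-BOX REDUCTIONS

A *black-box reduction* is a randomized algorithm that knows $X$, $U$, $c$, $\sigma$ and $\pi$, and learns about $\mathsf{Sols}$ only through queries. A query consists of a client set $S$ and any cost vector $c'\ge0$. The oracle returns a solution for $S$ that is $(1+\varepsilon)$-approximate under $c'$.

Queries with costs in $\{0,1\}$ provide a feasibility test, so Sample-and-Pad is such a reduction. We charge a reduction only $\mathsf{val}(F_0)$, which amounts to giving it optimal recourse for free.

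**Theorem 4.1** *For every $\varepsilon>0$ there is a $\gamma>0$ such that the following holds for all sufficiently large powers of two $m$ and all $\sigma\ge1$. For every black-box reduction making at most $\exp(\sqrt m/16)$ queries, there are a monotone sub-additive instance, with $m$ unit-cost elements and independent clients, and a $(1+\varepsilon)$-approximate oracle for it, such that*
$$\mathbf E[\mathsf{val}(F_0)]\ge\gamma\min\{\sigma,\sqrt{m/\ln m}\}\cdot Z^*.$$

### 4.1 The instance

Fix a power of two $\eta\le\min\{\varepsilon/4,1/2\}$. Fix $\delta>0$ with $\delta\le\eta/(2e^2)$ and $\delta\ln(e/\delta)\le\eta/64$. Let $\kappa$ be the largest power of two that is at most $\min\{\sigma,\sqrt{\eta m/(32\ln m)}\}$, and put
$$N=\kappa^2,\qquad s=\frac m{2N}.$$
Then $s\ge(16/\eta)\ln m$ and $\kappa s\ge\sqrt m$.

The clients are $1,\dots,N$. Each appears independently with probability $\kappa/(\sigma N)$.

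**The decoys.** A *group* is a non-empty set $G\subseteq[N]$. Let $z_G$ be the largest power of two that is at most $(\kappa+|G|)s$. Since $(\kappa+N)s\le m$, the number $z_G$ divides $m$. Each group has a partition $\mathcal P_G$ of $X$ into parts of size $z_G$, which we choose in Claim 4.2.

**The secret.** Let $H=(H_0,H_1,\dots,H_N)$ be a uniformly random sequence of disjoint subsets of $X$, with $|H_0|=\kappa s$ and $|H_i|=s$ for $i\ge1$.

A set $F$ serves client $i$ if

- **(a)** $F\supseteq H_0\cup H_i$, or
- **(b)** $|F\cap P|\ge\eta z_G$ for some group $G\ni i$ and some part $P\in\mathcal P_G$.

This problem is monotone sub-additive. Buying $H_0$ first, and then $H_i$ for each client $i$ that appears, shows that
$$Z^*\le\kappa s+\sigma\cdot(\kappa/\sigma)\cdot s=2\kappa s. \tag{4.1}$$

### 4.2 The analysis

Say that $F$ *helps* $G$ if $|F\cap P|\ge\eta z_G/2$ for some $P\in\mathcal P_G$. We first show that a small set helps few clients.

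**Claim 4.2** *The partitions can be chosen so that, for every $F$ with $|F|\le\delta m$, fewer than $N/2$ clients lie in groups helped by $F$.*

PROOF. Choose the partitions independently and uniformly at random, and fix $F$. A group of size $d$, with $z=z_G>(\kappa+d)s/2$, is helped with probability
$$p_G\le m\binom z{\eta z/2}\delta^{\eta z/2}\le m\Big(\frac{2e\delta}\eta\Big)^{\eta z/2}\le m\,e^{-\eta(\kappa+d)s/4}.$$
Let $\lambda=\eta s/8\ge2\ln m$. Then $p_Ge^{\lambda d}\le m^{-3-2d}$. There are at most $m^d$ groups of size $d$, so $\sum_Gp_Ge^{\lambda|G|}\le1$.

Let $W$ be the sum of the sizes of the helped groups. By independence,
$$\mathbf E[e^{\lambda W}]\le\prod_G\big(1+p_Ge^{\lambda|G|}\big)\le e.$$
Therefore $\Pr[W\ge N/2]\le e^{1-\lambda N/2}=e^{1-\eta m/32}$. There are at most $(e/\delta)^{\delta m}\le e^{\eta m/64}$ choices of $F$, so a union bound finishes the proof for large $m$. □

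Fix such partitions. We next show that no cost vector chosen in ignorance of the secret is likely to make the secret useful.

**Claim 4.3** *Fix $c'\ge0$. With probability at least $1-e^{-\sqrt m/8}$ over $H$, every client set has a $(1+\varepsilon)$-approximate solution under $c'$ that serves all its clients by rule (b).*

PROOF. Let $T$ consist of the $m/2$ most expensive elements, and let $\theta$ be the least cost in $T$. For a group $G$, let $H_G=H_0\cup\bigcup_{i\in G}H_i$. This is a uniformly random set of size $(\kappa+|G|)s$.

By Hoeffding's inequality for sampling without replacement [13], the probability that some group has $|H_G\cap T|<|H_G|/4$ is at most
$$\sum_{d\ge1}N^de^{-(\kappa+d)s/8}\le e^{-\kappa s/8}\le e^{-\sqrt m/8}.$$

Suppose there is no such group. Let $F$ be optimal for a client set $S$, and let $G$ consist of the clients of $S$ that $F$ does not serve by rule (b). If $G$ is empty, we are done. Otherwise $F\supseteq H_G$, and so $c'(F)\ge\theta z_G/4$.

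Some part of $\mathcal P_G$ has at least half its elements outside $T$. Add $\eta z_G$ of those elements to $F$. Now all of $S$ is served by rule (b), and the added cost is at most $\eta z_G\theta\le4\eta\,c'(F)\le\varepsilon\,c'(F)$. □

**Proof of Theorem 4.1:** Let $\mathcal O_0$ be the oracle that returns a cheapest solution using only rule (b), with ties broken in a fixed order. It does not depend on $H$. Let $\mathcal O_H$ return the same answer whenever that answer is $(1+\varepsilon)$-approximate, and an optimal solution otherwise. Then $\mathcal O_H$ is a valid oracle for the instance with secret $H$.

Run the reduction with $\mathcal O_0$. Its queries and its output $F_0$ are independent of $H$. By Claim 4.3, the run with $\mathcal O_H$ and the same coins is identical, except with probability $e^{-\sqrt m/16}$. Moreover, if $|F_0|\le\delta m$, then Hoeffding's inequality gives $|H_0\setminus F_0|\ge\kappa s/2$, except with probability $e^{-\kappa s/8}$. With probability at least $1/2$, neither exception occurs. Assume this from now on.

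If $|F_0|>\delta m$, then $\mathsf{val}(F_0)\ge2\delta\kappa^2s$.

Otherwise, at least $N/2$ clients lie in no helped group. Serving any one of them takes at least $\eta\kappa s/4$ new elements, under either rule. One of them appears with probability at least $1-e^{-\kappa/(2\sigma)}\ge\kappa/(4\sigma)$. Hence $\mathsf{val}(F_0)\ge\eta\kappa^2s/16$.

By averaging, some fixed $H$ has $\mathbf E[\mathsf{val}(F_0)]\ge\min\{\delta,\eta/32\}\,\kappa^2s$. By (4.1), the ratio is $\Omega(\kappa)$, with a constant that depends only on $\varepsilon$. ■

## 5. AN EASY PROBLEM FOR WHICH WAITING IS OPTIMAL

We now replace the oracle by an algorithm.

**Theorem 5.1** *There is a monotone sub-additive problem $\Pi$ with the following properties.*

1. *$\mathsf{Det}(\Pi)$ is exactly solvable in polynomial time, for every client set and all non-negative rational costs.*
2. *For every fixed rational $\sigma\ge1$ and fixed $\varepsilon>0$, it is NP-hard to approximate the optimum of $\mathsf{Ind}(\Pi)$ within $(1-\varepsilon)\sigma$. The same holds on instances with $\sigma=\Theta((\log m)^{1/11})$.*

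Since costs may be set to zero, optimal recourse for $\Pi$ is also computable in polynomial time. The whole difficulty lies in the first stage.

### 5.1 The construction

The secret will be an encoded satisfying assignment. The encoding must let us recover it from any cost vector that favors it. We use the following known codes, obtained by concatenating Reed–Solomon and Hadamard codes.

**Theorem 5.2** ([12]) *For every $n$ and $\zeta>0$ there is a linear map $E:\mathbb F_2^n\to\mathbb F_2^\ell$ with $\ell=\mathrm{poly}(n,1/\zeta)$. In time $\mathrm{poly}(n,1/\zeta)$ one can evaluate $E$, and list all messages whose encodings agree with a given string in at least $(1/2+\zeta)\ell$ positions.*

**Lemma 5.3** *Let $Q=2^b$ and $\eta>0$. There is a map $C:\{0,1\}^n\to(\mathbb F_2^b)^\ell$ with the following property. Given a rational function table $f:[\ell]\times\mathbb F_2^b\to[0,1]$ with average value $\bar f$, one can compute a list containing every $w$ such that*
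$$\frac1\ell\sum_jf(j,C(w)_j)<\bar f-\eta. \tag{5.1}$$
*The length $\ell$ and the time to evaluate $C$ are polynomial in $n$, $Q$ and $1/\eta$. The time to compute the list is polynomial in these and the size of $f$.*

PROOF. Take $E$ with message length $n+b$ and $\zeta=\eta/(2Q)$. View bit strings as polynomials in $z$ over $\mathbb F_2$, and set
$$C(w)_j=\big(E(w)_j,\;E(zw)_j,\;\dots,\;E(z^{b-1}w)_j\big).$$
By linearity, $\langle v,C(w)_j\rangle=E(vw)_j$ for each $v\in\mathbb F_2^b$.

Expand $f(j,a)=\sum_v\hat f_j(v)(-1)^{\langle v,a\rangle}$. Every coefficient lies in $[-1,1]$, and the average of $\hat f_j(0)$ over $j$ is $\bar f$. If (5.1) holds, then for some $v\ne0$ the numbers $y_j=-\hat f_j(v)$ satisfy
$$\frac1\ell\sum_jy_j(-1)^{E(vw)_j}>\frac\eta Q.$$
For $t$ uniform in $[-1,1]$, we have $y_j=\mathbf E[\mathrm{sign}(y_j-t)]$. So the same inequality holds for one of the at most $\ell+1$ sign patterns that arise as $t$ varies. That pattern, read as a bit string, agrees with $E(vw)$ in more than $(1/2+\zeta)\ell$ positions.

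It therefore suffices to decode every pattern for every $v\neq0$, and to divide the resulting messages by $v$. □

The construction takes a Boolean formula $\varphi$ in $n$ variables, a rational $\sigma\ge1$, a power of two $\eta\le1/8$, and a number $B$ of copies. This section needs only $B=1$; Section 6 uses larger $B$. Set
$$\tau=\frac{\eta^2}\sigma,\qquad g=\frac{\sigma+1}\tau,\qquad r=\Big\lceil\frac{2\sigma}{\eta^2}\Big\rceil,\qquad N=\Big\lceil\frac{rg}{\eta^2}\Big\rceil.$$
Let $Q=2^b$ be the least power of two that is at least $r^2N$. For fixed $\eta$ we have $Q=O(\sigma^5)$. Take $C$ and $\ell$ from Lemma 5.3.

**Elements.** There are $N$ *tokens* $p_1,\dots,p_N$, shared by all copies. Each copy has one *cell* for every point of the plane $\mathbb F_Q^2$. Each cell consists of $Q\ell$ *symbols*, indexed by $[\ell]\times\mathbb F_2^b$. A set *fills* a cell if it contains at least $(1-\eta)Q\ell$ of the cell's symbols.

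**The secret.** For an assignment $w$, the *word* $H_k(w)$ consists of the symbols $(j,C(w)_j)$, $j\in[\ell]$, in every cell of copy $k$.

**The decoys.** For a group $G\subseteq[N]$ and $a\in\mathbb F_Q$, define the *curve*
$$\Gamma(G,a)=\Big\{\Big(x,\;a+\sum_{i\in G}x^i\Big):x\in\mathbb F_Q\Big\}.$$
For fixed $G$, the $Q$ curves partition the plane. Curves with different pairs $(G,a)$ share at most $N$ points, because their polynomials are distinct and have degree at most $N$.

**Clients.** There is a client $(i,k)$ for each *type* $i\in[N]$ and each copy $k\in[B]$. A set $F$ serves $(i,k)$ if $p_i\in F$ and

- **(a)** $F\supseteq H_k(w)$ for some $w$ that satisfies $\varphi$, or
- **(b)** for some $G\ni i$ and some $a$, the set $F$ contains the tokens of all types in $G$ and fills every cell of $\Gamma(G,a)$ in copy $k$.

This problem is monotone sub-additive. We let $\Pi$ consist of the instances with $B=1$ and $n\ge2^{Q^2}$, with arbitrary costs.

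### 5.2 Solving the deterministic problem

Here $B=1$, so we identify clients with types and write $H(w)$ for the word. The *price* of a cell is the cost of its $(1-\eta)Q\ell$ cheapest symbols, which is the least cost of filling it.

**Claim 5.4** *Given any costs, one can compute in polynomial time a list of assignments such that every $w$ outside the list satisfies*
$$c(H(w))\ge\frac1Q\sum_u\mathrm{price}(u),$$
*where the sum is over all cells.*

PROOF. For each cell $u$ we compute a list such that, for $w$ outside it, the symbols of $H(w)$ in $u$ cost at least $\mathrm{price}(u)/Q$. The union of these lists proves the claim.

Let $\theta$ be the largest cost among the $(1-\eta)Q\ell$ cheapest symbols of $u$. If $\theta=0$, the price is zero and the empty list works. Otherwise apply Lemma 5.3 to $f=\min\{c,\theta\}/\theta$ on this cell. Its average is
$$\bar f=\frac{\mathrm{price}(u)}{\theta Q\ell}+\eta.$$
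For $w$ outside the list, the symbols of $H(w)$ in $u$ cost at least $\theta\ell(\bar f-\eta)=\mathrm{price}(u)/Q$. □

**Proof of Theorem 5.1(1):** Given a non-empty client set $S$, consider two kinds of candidates.

- For every set of tokens and every set of cells, buy those tokens and fill those cells as cheaply as possible. Keep the result if it serves all of $S$ by rule (b).
- For every satisfying assignment $w$ in the list of Claim 5.4, buy $H(w)$ and the tokens of $S$.

Return the cheapest candidate. Since $2^N\le2^{Q^2}\le n$, this takes polynomial time.

Let $F$ be an optimal solution. If $F$ serves all of $S$ by rule (b), then a candidate of the first kind costs no more. Otherwise $F$ contains the tokens of $S$ and a word $H(w)$ with $w$ satisfying. If $w$ is in the list, then a candidate of the second kind costs no more.

Finally, suppose $w$ is not in the list. The $Q$ curves $\Gamma(S,a)$ partition the cells, so one of them has total price at most $\frac1Q\sum_u\mathrm{price}(u)\le c(H(w))$. Filling that curve and buying the tokens of $S$ is a candidate of the first kind, and it costs at most $c(F)$. ■

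### 5.3 Hardness of the stochastic problem

Under the *standard costs*, a token costs $\tau$ and a symbol costs $1/(BQ^2\ell)$. Then a word costs $1/B$, filling a curve costs $(1-\eta)/B$, and a whole cell costs $1/(BQ)$.

We use two distributions. Each draws some types and realizes all clients of those types.

- In $\pi_{\rm I}$, each type is drawn independently with probability $1/(\eta N)$.
- In $\pi_{\rm II}$, one type is drawn uniformly at random.

**Lemma 5.5** *Take the standard costs, any $B\ge1$, and either distribution. If $\varphi$ is satisfiable, then $Z^*\le1+\eta$. Otherwise $Z^*\ge(1-2\eta)^3\sigma$.*

PROOF. If $w$ satisfies $\varphi$, buy $H_k(w)$ in every copy, at total cost 1. Only tokens are needed later. The expected number of types drawn is at most $1/\eta$, so the second stage costs at most $\sigma\tau/\eta=\eta$.

Now let $\varphi$ be unsatisfiable, so that only rule (b) applies. Fix a first stage $F_0$. We may assume $c(F_0)\le\sigma$. Call a copy *heavy* if $F_0$ spends more than $\sigma/(\eta B)$ on its symbols, and *light* otherwise. At most $\eta B$ copies are heavy.

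Call a curve *touched* in a copy if $F_0$ spends at least $\eta/B$ on its cells in that copy. A light copy has fewer than $r$ touched curves. Indeed, by inclusion–exclusion, $r$ touched curves would force $F_0$ to spend at least
$$\frac1B\Big(r\eta-\binom r2\frac NQ\Big)\ge\frac1B\Big(\frac{2\sigma}\eta-\frac12\Big)>\frac\sigma{\eta B}$$
in that copy.

Say that a light copy *helps* type $i$ if it has a touched curve $\Gamma(G,a)$ with $i\in G$ and $|G|\le g$. Each light copy helps at most $rg$ types. Hence at most $rg/\eta\le\eta N$ types are helped by more than $\eta B$ copies. Call the remaining types *exposed*.

Consider any augmentation of $F_0$ that serves all $B$ clients of an exposed type $i$. There are two cases.

- It uses a group with $|G|>g$. The tokens of $G$ cost more than $\sigma+1$, and $c(F_0)\le\sigma$, so the augmentation costs at least 1.
- It uses only groups with $|G|\le g$. At least $(1-2\eta)B$ copies are light and do not help $i$. In each of these it fills an untouched curve, at cost at least $(1-2\eta)/B$.

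In both cases the augmentation costs at least $(1-2\eta)^2$.

No exposed type is drawn with probability at most $e^{-1/(2\eta)}\le2\eta$ under $\pi_{\rm I}$, and at most $\eta$ under $\pi_{\rm II}$. Thus $\mathsf{val}(F_0)\ge(1-2\eta)^3\sigma$. □

**Proof of Theorem 5.1(2):** Take $B=1$ and $\pi_{\rm I}$, so that the clients are independent, and choose $\eta\le\varepsilon/8$. The ratio between the two cases of Lemma 5.5 is at least $(1-7\eta)\sigma>(1-\varepsilon)\sigma$.

For fixed $\sigma$, the number $Q$ is a constant, and unused variables can be added to ensure $n\ge2^{Q^2}$. For $\sigma=\lfloor(\log_2n)^{1/11}\rfloor$, we have $Q^2=O(\sigma^{10})\le\log_2n$ for large $n$. In both cases the instance has size polynomial in that of $\varphi$, and $\log m=\Theta(\log n)$. ■

## 6. INDEPENDENT DECISIONS VERSUS CORRELATED CLIENTS

For the problem of Section 5, even independent clients are hard. We now split each client into many small ones. This makes independent clients easy, while correlated clients remain hard.

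**Theorem 6.1** *For every $\varepsilon>0$ there is a monotone sub-additive problem $\Pi'$, with prescribed costs, that has the following properties.*

1. *$\mathsf{Det}(\Pi')$ has an exact polynomial-time algorithm with $(1+\varepsilon)$-uni-strict shares. Hence $\mathsf{Ind}(\Pi')$ has a $(2+\varepsilon)$-approximation for integer $\sigma$.*
2. *It is NP-hard to approximate the optimum of $\mathsf{Stoc}(\Pi')$ within $(1-\varepsilon)\sigma$, even when the scenarios are listed explicitly. This holds for every fixed integer $\sigma$, and also on instances with integer $\sigma=m^{\Omega(1)}$.*

PROOF. Fix $\eta\le\varepsilon/8$. Let $\Pi'$ consist of the instances of Section 5.1 with $B=\lceil1/(\eta\tau)\rceil$ and the standard costs. We no longer require $n\ge2^{Q^2}$.

Part 2 follows from Lemma 5.5 with $\pi_{\rm II}$, which has $N$ scenarios. The number of elements is $m=N+BQ^3\ell=\mathrm{poly}(n,\sigma)$, so taking $\sigma=n$ gives $\sigma=m^{\Omega(1)}$. It remains to prove part 1.

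**The algorithm $\mathcal A$:** Given $S$, let $G$ be the set of types that occur in $S$, and let $K$ be the set of copies that occur in $S$. Buy the tokens of $G$, and fill $\Gamma(G,0)$ in each copy of $K$. This serves every client in $G\times K$, at cost $|G|\tau+|K|(1-\eta)/B$.

The solution is optimal. Every solution contains the tokens of $G$, and under either rule it spends at least $(1-\eta)/B$ in each copy of $K$.

**The cost shares:** Client $(i,k)\in S$ pays $\tau$ if it is the only client of type $i$ in $S$. It pays a further $(1-\eta)/B$ if it is the only client of copy $k$ in $S$. These shares sum to at most $\mathsf{opt}(S)$.

**Uni-strictness:** Add a client $(i,k)$ to $S$. There are three cases.

- If $i\in G$ and $k\in K$, the client is already served.
- If $i\in G$ and $k\notin K$, fill $\Gamma(\{i\},0)$ in copy $k$. This costs $(1-\eta)/B$, which is the client's share.
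- If $i\notin G$, buy $p_i$ and fill the same curve. This costs at most $\tau+1/B\le(1+\eta)\tau$, and the client's share is at least $\tau$.

Thus the shares are $(1+\eta)$-uni-strict, and Theorem 2.3 gives the bound for $\mathsf{Ind}(\Pi')$. ■

**Corollary 6.2** *Unless NP = RP, no polynomial-time constant-factor algorithm for $\mathsf{Det}(\Pi)$ has $O(1)$-uni-strict shares, and none for $\mathsf{Det}(\Pi')$ has $O(1)$-strict shares.*

PROOF. Otherwise Theorem 2.3 gives a randomized algorithm with a constant ratio $\rho$ that does not depend on $\sigma$. Run it on the hard instances above, with a large fixed integer $\sigma$. There are at most $2^N$ scenarios, so we can run its second stage on each of them and compute the total cost of the resulting plan.

By Lemma 5.5, this cost is always at least $(1-2\eta)^3\sigma$ if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable, then by Markov's inequality the cost is at most $2\rho(1+\eta)$ with probability at least $1/2$. For large enough $\sigma$ this places satisfiability in RP. □
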